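# Fully-Dynamic Decision Trees That Cannot Be De-Amortized

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bressan and Sozio (2024) turned an amortized bound for fully-dynamic decision trees into a worst-case one. We show that such a conversion is impossible in general. We assume either the Orthogonal Vectors Hypothesis together with one-way functions, or the Strong Exponential Time Hypothesis against algorithms with polynomial advice. Consider a decision stump that splits $\{\pm1\}^d$ by a Hamming ball, has Gini gain within $\beta$ of the best ball centered at a current example, and has exact majority labels. On at most $n$ examples, a randomized algorithm maintains it in amortized time $O(d\beta^{-3}\log(nd))$. Under either assumption, no algorithm has worst-case time $\operatorname{poly}(d/\beta)\,n^{1-\delta}$ for any $\delta>0$. The same gap holds for $\epsilon$-locally optimal cuts of multigraphs, with $1/\epsilon$ in place of $d/\beta$. To our knowledge, these are the first polynomial gaps between amortized and worst-case time for fully-dynamic problems with explicit input that do not come from rewriting a long output. We also prove a converse. Every deterministic fully-dynamic algorithm can be de-amortized with overhead $2^{O(\sqrt{\log n})}$, given an oracle that finds update sequences on which it is slow.

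## 1. Introduction

A decision tree trained on changing data has to change too. In the *fully dynamic* model an adversary inserts and deletes labeled examples, and after each update the algorithm must hold a good tree for the current dataset. Bressan, Damay, and Sozio (2023) achieved this in polylogarithmic *amortized* time, with occasional updates that rebuild the whole tree. Bressan and Sozio (2024) obtained a comparable bound for *every* update. Many other dynamic problems have a similar history, which raises a general question:

*If a fully-dynamic problem has small amortized update time, must it have small worst-case update time?*

Bressan and Sozio caution against this inference, pointing to known conditional gaps. The examples we know, such as incremental reachability, allow only one type of update (Abboud & Vassilevska Williams, 2014; Henzinger et al., 2015). There is a reason for this. The usual reductions make a few updates, read an answer, and return to the previous instance. With insertions alone, returning requires restoring the algorithm's memory, which voids an amortized guarantee. With deletions one can simply reverse the updates, so the lower bound applies to amortized algorithms as well and separates nothing.

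One can get a gap by requiring a long output to be rewritten in place, as for maximal independent sets (Assadi et al., 2018). Such a gap says nothing about algorithms that answer queries or switch between prebuilt solutions.

We answer the question negatively, under complexity assumptions, for a tree with a single split. Let $X=\{\pm1\}^d$. A *dataset* $S$ is a multiset of examples in $X\times\{0,1\}$. If a fraction $p_S$ of them has label 1, the Gini impurity is $g(S)=2p_S(1-p_S)$. A split $\sigma:X\to\{0,1\}$ that divides $S$ into $S_0,S_1$ has gain
$$G(S,\sigma)=g(S)-\frac{|S_0|}{|S|}g(S_0)-\frac{|S_1|}{|S|}g(S_1).$$
Empty datasets have impurity and gain zero.

We use *ball splits*: $\sigma_{p,r}(x)=1$ if $x$ is within Hamming distance $r$ of $p\in X$. Searching over all centers is expensive, so learners commonly take their candidates from the training set (Marchand & Shawe-Taylor, 2002; Yamada et al., 2003). Accordingly, let $G^*(S)$ be the largest gain of a ball whose center occurs in $S$. Write $S_v$ for the examples that reach a node $v$.

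**Definition 1.1 (feasibility).** Let $0<\beta<\alpha\le1$. A tree of height at most $h$ with ball splits is *$(\alpha,\beta,h)$-feasible* w.r.t. $S$ if every node $v$ satisfies:

1. if $v$ has depth less than $h$ and $G^*(S_v)\ge\alpha$, then $v$ is internal and its split has gain at least $G^*(S_v)-\beta$;
2. if $G^*(S_v)=0$, then $v$ is a leaf;
3. if $v$ is a leaf, then its label is a majority label of $S_v$.

This is the feasibility of Bressan and Sozio (2024), with the height limit and leaf labels of Bressan et al. (2023), applied to our benchmark $G^*$. The tree may use any ball, so it may keep one whose center has been deleted. Feasibility depends only on the current dataset. A *stump* is the case $h=1$.

Our second problem is a classical one on graphs.

**Definition 1.2.** A cut of a multigraph is *$\epsilon$-locally optimal* if every vertex $v$ has at least $(\frac12-\epsilon)\deg(v)$ of its edges in the cut.

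### 1.1. Contributions

**Fast amortized algorithms (Section 3).** We maintain feasible trees of any fixed height in amortized time $\operatorname{poly}(d/\beta)\log n$, using randomization. Here $n$ bounds the size of the instance. The new difficulty is that one insertion can raise $G^*$ by a constant. For locally optimal cuts, a folklore deterministic algorithm suffices.

**Nearly linear worst-case lower bounds (Sections 4 and 5).** Under either hypothesis of Section 2, neither problem admits worst-case time $n^{1-\delta}$, even with an arbitrary polynomial dependence on its parameters (Table 1). This holds for randomized algorithms against oblivious adversaries. It holds even if only the *expected* time of each operation is bounded, which is the starting point of the de-amortization method of Bernstein et al. (2019). Under the second hypothesis the hard instances have polylogarithmic parameters, so the gap is exponential.

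| problem | amortized update time | worst-case time ruled out |
|---|---|---|
| feasible stump | $O(d\beta^{-3}\log(nd))$, randomized | $(d/\beta)^C\,n^{1-\delta}$ |
| $\epsilon$-locally optimal cut | $O(\epsilon^{-1}+\log n)$, deterministic | $\epsilon^{-C}\,n^{1-\delta}$ |

*Table 1. The lower bounds hold for all constants $C,\delta>0$ under (H1) or (H2). They apply to the larger of update and query time.*

**A general de-amortization theorem (Section 6).** In both lower bounds the algorithm cannot find in advance the updates that will be expensive. For deterministic amortized algorithms we show that this is the only obstacle, up to a factor $2^{O(\sqrt{\log n})}$. Given an oracle that finds expensive update sequences, one can run them early and undo them.

The closest separations we know concern oblivious versus adaptive adversaries. Beimel et al. (2022) proved one for constructed problems using cryptographic assumptions, and Bernstein et al. (2025) proved others for natural graph problems.

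## 2. Preliminaries

Complete proofs are in the Appendix. Logarithms are in base 2.

**Model.** We use the word RAM with $O(\log n)$-bit words and initially zero memory. An instance is a multiset of at most $n$ items, such as examples or edges on the vertex set $[n]$. It starts empty, and each update inserts or deletes one item. The bound $n$ and the parameters are given in advance, and there are polynomially many updates. A stump is returned by one query. A cut is read through queries that return the side of one vertex. We write $\mu=d/\beta$ for stumps and $\mu=1/\epsilon$ for cuts.

Our lower bounds use a weak requirement. An algorithm has *per-operation time* $t$ if its initialization takes expected time at most $nt$ and, for every update sequence fixed in advance:

- each update and each query takes expected time at most $t$;
- the final output, read in any fixed order, is valid with probability at least $2/3$.

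**Hypotheses.** Either of the following suffices for our lower bounds.

**(H1)** The Orthogonal Vectors Hypothesis holds and one-way functions exist. The first means that, for every $\xi>0$, no randomized $O(\nu^{2-\xi})$-time algorithm decides whether two lists of $\nu$ Boolean vectors of dimension $\lceil\log^2\nu\rceil$ contain an orthogonal pair, one vector from each list. The second means that some polynomial-time function is inverted on a uniformly random input only with negligible probability by every polynomial-size circuit family.

**(H2)** The Strong Exponential Time Hypothesis holds with advice. That is, for every $\xi>0$ there is $k$ such that no randomized algorithm decides $k$-SAT on $N$ variables in time $O(2^{(1-\xi)N})$, even given $\operatorname{poly}(N)$ bits of advice that depend only on $N$.

**Smoothness.** Let $\triangle(S,S')$ be the number of updates needed to turn $S$ into $S'$. We use a form of the smoothness lemma of Bressan et al. (2023).

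**Lemma 2.1.** *The gain $G(S,\sigma)$ depends only on the four frequencies of the pairs $(\sigma(x),y)$ in $S$, and it is 2-Lipschitz in them for the $\ell_1$ norm. Hence, for nonempty $S,S'$,*
$$|G(S,\sigma)-G(S',\sigma)|\le \frac{4\,\triangle(S,S')}{\max(|S|,|S'|)}.$$

The lemma concerns one fixed split. The benchmark $G^*$ can still jump, because the set of available centers changes. For this reason the $\epsilon$-approximate trees of Bressan and Sozio (2024) need not be feasible in our setting.

## 3. Amortized Algorithms

**Theorem 3.1.** *For all constants $h,c\ge1$, Algorithm 1 has amortized update time $O(d\beta^{-h-2}\log(nd))$. At any given time its tree is $(\alpha,\beta,h)$-feasible with probability at least $1-n^{-c}$, even against an adaptive adversary.*

Every node $v$ stores $S_v$ and its label counts. The routine $\mathrm{TEST}(v,p)$ draws $O(\beta^{-2}\log(nd))$ fresh uniform samples from $S_v$. It returns the ball centered at $p$ with the largest gain on the sample, and that gain as its *score*.

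**Algorithm 1**

```
RESET(v):   (does nothing if v has depth h)
  s_v = |S_v|;  c_v = 0
  run TEST(v,p) for every p in S_v
  let g_v be the best score (0 if S_v is empty), σ_v its ball
  SPLIT(v)

SPLIT(v):
  discard the children of v
  if g_v ≥ α/2: create two children using σ_v and RESET them

UPDATE(v, insertion or deletion of (x,y)):
  apply the update to S_v;  if v has depth h: return
  c_v = c_v + 1
  if c_v > β·s_v/100:  RESET(v)
  else if it is an insertion and TEST(v,x) scores above g_v + β/4:
      adopt that score and ball as g_v, σ_v;  SPLIT(v)
  else if v is internal:  UPDATE the child that x reaches
```

Testing a new center is cheap, while adopting it requires a pass over $S_v$. Each adoption raises $g_v$ by $\beta/4$, so there are few adoptions between two resets.

**Proposition 3.2 (folklore).** *An $\epsilon$-locally optimal cut can be maintained explicitly and deterministically in amortized update time $O(\epsilon^{-1}+\log n)$.*

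## 4. Locked Instances

Our reductions must fail against amortized algorithms. We arrange that a short update sequence reveals a solution that is hard to find. An amortized algorithm pays once to adopt this solution, and can keep it when the sequence is reversed and another one is applied. A worst-case algorithm can instead be rewound, so it forgets the solution and must adopt whichever one we reveal next.

A *lock* is a CNF formula $\Lambda$ with $m$ distinguished variables $b_1,\dots,b_m$. Its clauses are nonempty and do not repeat a variable. Its size $L$ is the number of variables plus the number of literal occurrences. The *message* $b(w)\in\{0,1\}^m$ of an assignment $w$ is its restriction to the distinguished variables.

Let $A$ be a list of $\nu$ vectors in $\{0,1\}^m$, where $\nu\ge2$ is a power of two. Set $\mathrm{OV}(A,b)=1$ if some $a\in A$ is orthogonal to $b$, and $\mathrm{OV}(A,b)=0$ otherwise.

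**Definition 4.1.** A dynamic problem *admits locks* if there are a constant $c_0$ and deterministic procedures that do the following for all $\Lambda$ and $A$, where $\lambda=(L\log\nu)^{c_0}$.

1. In time $O(\nu\lambda)$, compute parameters with $\mu=O(\lambda)$, a size bound with $\nu\le n=O(\nu\lambda)$, and an update sequence $U$.
2. Given a satisfying assignment $w$, compute in time $O(\lambda)$ a sequence $U_w$ to be applied after $U$.
3. From any valid output for the resulting instance, read a bit $z$ using at most two queries and time $O(\lambda)$.
4. Using at most $n$ further queries and time $O(\nu\lambda)$, compute an assignment $w'$. If $z\ne\mathrm{OV}(A,b(w))$, then $w'$ must satisfy $\Lambda$ and have $b(w')\ne b(w)$.

**Theorem 4.2.** *Assume (H1) or (H2), and let $C,\delta>0$. A problem that admits locks has no algorithm with per-operation time $O(\mu^Cn^{1-\delta})$. Under (H2) this remains true when $\mu\le(\log n)^{c}$, for a constant $c$ that depends only on $\delta$ and the problem.*

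The lock we use is the one-time signature of Lamport (1979). It has two puzzles for each message bit, and a satisfying assignment must solve the puzzle selected by each bit. A valid output then either answers an orthogonal vectors query or solves a puzzle whose solution was withheld. Under (H1) the puzzles come from a one-way function. Under (H2) a minimax argument gives either a short list of puzzles that defeat the algorithm, or a way to use the algorithm as a SAT solver.

## 5. Lower Bounds

**Theorem 5.1.** *Maintaining a $(\frac1{10},\beta,1)$-feasible stump admits locks. Hence, under (H1) or (H2), it has no algorithm with per-operation time $O((d/\beta)^Cn^{1-\delta})$, for any $C,\delta>0$.*

In the construction, the balls with nearly maximum gain encode satisfying assignments. The sequence $U_w$ is a single insertion, which makes one such ball available. One leaf is almost tied, and its majority label is the orthogonal vectors answer. The exactness of the label matters here. The next problem has no exact requirement.

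**Theorem 5.2.** *Maintaining an $\epsilon$-locally optimal cut of a multigraph admits locks. Hence, under (H1) or (H2), it has no algorithm with per-operation time $O(\epsilon^{-C}n^{1-\delta})$, for any $C,\delta>0$.*

The graph is a chain of $\nu$ small blocks. In any locally optimal cut, if one block holds a satisfying assignment then the next block holds one too. Writing $w$ into the first block therefore fills the chain. Each block compares its message with one vector of $A$, and a binary tree collects the results.

## 6. De-Amortization With a Spike Oracle

Let $\mathcal A$ be a deterministic algorithm for any fully-dynamic problem whose items fit in $O(1)$ words. An update sequence is *legal* if it never deletes an absent item or exceeds $n$ items. Suppose $\mathcal A$ spends at most $tu$ steps on every legal sequence of $u$ updates from the empty instance. Suppose also that it answers queries in time $q$ without changing its state. A *snapshot* is the state of $\mathcal A$ after such a sequence.

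The *spike oracle* receives a snapshot and numbers $R,B$. It returns a legal continuation of at most $R$ updates on which $\mathcal A$ spends more than $B$ steps, or reports that none exists. A call costs one step, and the answer is placed in a read-only buffer.

**Theorem 6.1.** *Given the spike oracle for $\mathcal A$, the same problem can be solved deterministically with worst-case update time $t\cdot2^{O(\sqrt{\log n})}$ and query time $O(q\log n)$.*

**Algorithm 2**

```
SETTLE(snapshot M, updates U, R, B):
  run A on U, starting from a copy of M
  while the oracle finds a sequence W for (current state, R, B):
      run A on W, then on the inverse of W
  return the current state
```

Each iteration restores the instance but uses up some of the work that $\mathcal A$ is allowed to do. We run SETTLE in the background at geometrically decreasing time scales. The schedule is in the style of Nanongkai and Saranurak (2017), and of the delayed problem of Bressan and Sozio (2024). Balliu et al. (2025) use a related idea in the distributed setting, where they prevent cascades of flips by searching for improving sets in advance.

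Exhaustive search implements the oracle, and its lexicographically first answer can be recomputed whenever it is needed. So, if computation is free, only $t\cdot2^{O(\sqrt{\log n})}$ stored words need to change per update. In particular, Theorem 5.2 could not have been proved by counting changes to memory.

## 7. Conclusions and Open Problems

Under (H1) or (H2), amortization gives a polynomial advantage in the fully dynamic model, and under (H2) an exponential one. Our lower bounds need $\beta$ and $\epsilon$ to shrink with $n$, and the graphs have parallel edges. We do not know what happens for constant parameters or for simple graphs. Both problems also allow many valid outputs, and the proofs rely on this. It remains open to obtain such a gap for a problem with a unique answer, or from the Strong Exponential Time Hypothesis without advice.

## A. Proofs for Sections 2 and 3

### A.1. Proof of Lemma 2.1

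Let $q_{zy}$ be the frequency of examples with $\sigma(x)=z$ and label $y$. Put $\phi(a,b)=2ab/(a+b)$ and $\phi(0,0)=0$. Then
$$G=\phi(q_{00}+q_{10},\,q_{01}+q_{11})-\phi(q_{00},q_{01})-\phi(q_{10},q_{11}).$$
The function $\phi$ is continuous, and away from the origin its partial derivatives lie in $[0,2]$. Each partial derivative of $G$ is a difference of two such numbers, which proves the first claim.

Now let $c,c'$ be the count vectors of $S,S'$, with totals $s\ge s'$. Then
$$\Big\|\frac cs-\frac{c'}{s'}\Big\|_1\le\frac{\|c-c'\|_1+(s-s')}{s}\le\frac{2\triangle(S,S')}{s}.\qquad\square$$

### A.2. Proof of Theorem 3.1

Store each $S_v$ in an array indexed by a trie, so that an update or a sample takes time $O(d)$. A test then takes time $O(D)$, where $D=d\beta^{-2}\log(nd)$. An *epoch* of $v$ runs from one call of $\mathrm{RESET}(v)$ to the next.

**Accuracy.** Call a test *accurate* if the sample gains of all its $d+1$ balls are within $\beta/16$ of their true gains. By Lemma 2.1, it suffices that $4(d+1)$ frequencies be estimated within $\beta/128$. By Hoeffding's inequality this fails with probability at most $(2n)^{-c'}$, conditionally on the past, for any constant $c'$ we choose.

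Only tests from the current epoch of the root affect the current tree. They were made during the last $n+1$ updates, and each update makes $O(hn)$ tests. So all of them are accurate with probability at least $1-n^{-c}$. Assume this event.

**Feasibility.** Condition 3 holds because the label counts are exact. Let $v$ have depth less than $h$. By Lemma 2.1, during an epoch the gain of any fixed ball changes by at most $4(\beta/100)/(1-\beta/100)\le\beta/16$. Hence every sample gain computed in the epoch is within $\beta/8$ of the current gain of the same ball.

Every point now in $S_v$ was tested in this epoch. Its score was at most the current $g_v+\beta/4$, because $g_v$ does not decrease within an epoch. Therefore, if $S_v$ is nonempty,
$$G^*(S_v)\le g_v+\tfrac38\beta\qquad\text{and}\qquad G(S_v,\sigma_v)\ge g_v-\tfrac18\beta .$$
If $G^*(S_v)\ge\alpha$, then $g_v>\alpha/2$. So $v$ is internal and has gain at least $G^*(S_v)-\beta/2$, which is condition 1.

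If $G^*(S_v)=0$, then all balls of radius zero have gain zero. Every point of $S_v$ then has the same label frequency, so every split has gain zero. Thus $g_v\le\beta/8<\alpha/2$ and $v$ is a leaf, which is condition 2.

**Time.** Consider a node at depth $h-j$ that is created with $s$ examples and receives $u$ updates before it is discarded. We bound the work at this node and all its descendants by $A_js+B_ju$. The constant cost of an empty child is charged to the call that creates it. Clearly $A_0,B_0=O(d)$.

Let $j\ge1$, and let epoch $i$ start with $s_i$ examples. If it ends after $u_i$ updates, then $u_i>\beta s_i/100$, so $s_{i+1}\le101u_i/\beta$. Hence $\sum_is_i\le s+101u/\beta$.

The tests that open epoch $i$ cost $O(Ds_i)$. Scores lie in $[0,\frac12]$, so the epoch has at most $1+2/\beta$ calls of SPLIT. Each call creates children with at most $2s_i$ examples in total. In addition, each update costs $O(D)$ and is passed to at most one child. This gives
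$$A_j=O(D+A_{j-1}/\beta),\qquad B_j=O(A_j/\beta)+B_{j-1}.$$
So $A_j=O(\beta^{1-j}D)$ for $j\ge1$, and $B_h=O(\beta^{-h}D)$. The root starts with $s=0$, which completes the proof. $\square$

### A.3. Proof of Proposition 3.2

Keep adjacency lists, a search tree of the edges, the number of cut edges at each vertex, and a list of the vertices that violate Definition 1.2. After an update, move violating vertices to the other side, one at a time, until none remains. Moving $v$ takes time $O(\deg v)$ and lowers the number of uncut edges by more than $2\epsilon\deg v$. An update raises that number by at most one. So all moves caused by $u$ updates cost $O(u/\epsilon)$ in total. $\square$

## B. Proof of Theorem 4.2

Suppose an algorithm has per-operation time $O(\mu^Cn^{1-\delta})$. We may assume $\delta<1$.

### B.1. Keys and trials

A *key* consists of $2m$ CNF formulas $\psi_{j,c}$, for $j\in[m]$ and $c\in\{0,1\}$, on disjoint sets of variables, each with a satisfying assignment. We call $(j,c)$ a *slot*. The lock $\Lambda$ of the key contains every clause of every $\psi_{j,c}$, extended by the literal "$b_j\ne c$".

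For $b\in\{0,1\}^m$, let $w_b$ have message $b$, use the given assignments in the slots $(j,b_j)$, and set all other variables to false. Two facts are immediate.

- The assignment $w_b$ satisfies $\Lambda$, and building it needs no solution for any slot $(j,1-b_j)$.
- Any satisfying assignment with a message other than $b$ satisfies $\psi_{j,1-b_j}$ for some $j$.

A *trial* on $(A,b)$ has three parts. Part I initializes the algorithm and applies $U$. Part II applies $U_{w_b}$ and reads $z$. Part III computes $w'$. Parts I and III take expected time $\nu^{2-\delta}\lambda^{O(1)}$, and Part II takes expected time $\nu^{1-\delta}\lambda^{O(1)}$. We abort a part that exceeds 100 times its bound, and set $z=0$ if it has not been read.

The trial *forges* if it outputs a satisfying $w'$ with $b(w')\ne b$. By Markov's inequality, with probability at least $2/3-0.03$ the output is valid and no part is aborted. In that case Definition 4.1 says that $z$ is correct or the trial forges. So, for any distribution of keys,
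$$\Pr[\text{forge}]\le0.02\quad\Longrightarrow\quad\Pr[z=\mathrm{OV}(A,b)]\ge0.6. \tag{1}$$

Suppose the premise of (1) holds for all $b$ in a list $B$, with $|B|\ge2$. Draw a key and run Part I once. For each $b\in B$, run Part II while logging its writes, and then restore the memory. For each fixed $b$, the bit obtained is distributed as in a single trial. Repeat this with $O(\log|B|)$ independent keys and take majorities. With probability at least $2/3$ we obtain $\mathrm{OV}(A,b)$ for all $b\in B$. Apart from drawing keys, the time is
$$(\nu+|B|)\,\nu^{1-\delta}\,\lambda^{O(1)}\log|B|. \tag{2}$$

### B.2. Contradiction with (H1)

Let $f$ be one-way. Pad the two input lists with repetitions so that $\nu$ is a power of two. Let $m=\lceil\log^2\nu\rceil$ and $\kappa=\lceil\nu^\gamma\rceil$, for a constant $\gamma>0$ chosen below.

Fill each slot independently. Draw $s\in\{0,1\}^\kappa$, and take the standard CNF encoding of a circuit that accepts the $\kappa$-bit preimages of $f(s)$. We obtain a satisfying assignment from $s$, and every satisfying assignment contains a preimage. Here $L\le m\kappa^{O(1)}$.

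We claim that, for all large $\nu$, every pair $(A,b)$ has forging probability at most $0.02$. Otherwise, hardwire a violating pair into the following inverter. Given a challenge $f(s)$, pick a uniform $j$, put the challenge in slot $(j,1-b_j)$, fill the other slots as above, and run the trial. The trial has the right distribution, independently of $j$. So we invert with probability at least $0.02/m$, in time $\operatorname{poly}(\nu)=\operatorname{poly}(\kappa)$, for infinitely many $\kappa$. This contradicts one-wayness.

Thus (2) applies with $|B|=\nu$. For small enough $\gamma$ the total time, including the keys, is $O(\nu^{2-\delta/2})$. This contradicts the Orthogonal Vectors Hypothesis.

### B.3. Contradiction with (H2)

Fix $k$ and $N$. Let $\nu=2^{\lceil N/4\rceil}$, and let $m=(2N+1)^k$, which bounds the number of distinct clauses of a $k$-CNF $\varphi$ on $N$ variables.

We use the reduction of Williams (2005). For each assignment of the first $\lceil N/4\rceil$ variables, the list $A_\varphi$ has a vector marking the clauses that this assignment does not satisfy, padded with zeros to length $m$. The list $B_\varphi$ does the same for the remaining variables. Then $\varphi$ is satisfiable if and only if $\mathrm{OV}(A_\varphi,b)=1$ for some $b\in B_\varphi$.

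Let $Y$ be the set of satisfiable $k$-CNFs on $N$ variables, each with one fixed satisfying assignment. A *context* $\tau$ consists of a $k$-CNF $\varphi$ on $N$ variables, a vector $b\in\{0,1\}^m$, an index $j$, and an element of $Y$ with its assignment for every slot except $(j,1-b_j)$. Contexts and elements of $Y$ have descriptions of length $\operatorname{poly}(N)$.

Given $\tau$ and a $k$-CNF $\psi$, we can put $\psi$ in the free slot and run the trial on $(A_\varphi,b)$. This needs no solution of $\psi$. Let $\pi(\psi,\tau)$ be the probability that $w'$ satisfies $\psi$ in that slot.

Consider the zero-sum game in which one player picks $\psi\in Y$ to minimize $\pi$ and the other picks $\tau$ to maximize it. We use the following fact (Althöfer, 1994; Lipton & Young, 1994). In a finite game with payoffs in $[0,1]$, a player whose opponent has $Z\ge2$ pure strategies can come within $\eta/2$ of the value by playing uniformly from a list of $O(\eta^{-2}\log Z)$ pure strategies. Take $\eta=1/(100m)$, so that these lists have length $\operatorname{poly}(N)$.

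*Case 1: the value is at least $\eta$.* There is a list of contexts such that a random one solves any given $\psi\in Y$ with probability at least $\eta/2$. Take this list as advice. On input $\psi$, run $O(1/\eta)$ trials and accept if one of them satisfies $\psi$. This decides $k$-SAT in time $\nu^2\operatorname{poly}(N)=2^{N/2}\operatorname{poly}(N)$.

*Case 2: the value is below $\eta$.* There is a list in $Y$ such that a random member has expected payoff at most $2\eta$ against every context. Take this list and its assignments as advice, and fill all slots independently from it.

Fix $\varphi$, $b$ and $j$. Conditioning on all slots except $(j,1-b_j)$ fixes a context. So the trial solves that slot with probability at most $2\eta$. Summing over $j$, it forges with probability at most $2\eta m=0.02$. By (2), we decide $\varphi$ in time
$$(\nu+2^N/\nu)\,\nu^{1-\delta}\operatorname{poly}(N)\le2^{(1-\delta/4)N}\operatorname{poly}(N).$$

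One more advice bit says which case holds for $N$. Hence $k$-SAT can be solved in time $O(2^{(1-\delta/5)N})$ with polynomial advice. This contradicts (H2) when $k$ is the value it provides for $\xi=\delta/5$. For that $k$, every instance used has $\mu\le N^{O(k)}$ and $\log n\ge N/4$, which proves the last sentence of the theorem. $\square$

## C. Proofs for Section 5

### C.1. Proof of Theorem 5.1

Add to $\Lambda$ new variables $e_1,\dots,e_L$, which will serve as constants. Let $D\le2L$ be the total number of variables. Identify true with $+1$ and false with $-1$; messages are still read as 0/1 vectors. Call $w\in\{\pm1\}^D$ *good* if it satisfies $\Lambda$ and sets every $e_i$ to true.

Let $d=2D$, and group the coordinates into $D$ pairs. For $u\in\{-1,0,1\}^D$ define $\hat u\in X$ as follows. Its $i$-th pair is $(u_i,u_i)$ if $u_i\ne0$, and $(1,-1)$ otherwise. Then $\langle\hat w,\hat u\rangle=2\langle w,u\rangle$ for every $w\in\{\pm1\}^D$.

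Let $P\subseteq X$ consist of:

- (i) the points $\pm\hat0$, and the points $\pm\hat0^{(i)}$ for $i\in[D]$, where $\hat0^{(i)}$ is $\hat0$ with its $i$-th pair negated;
- (ii) the point $\hat u$ for the unit vector $u$ of each $e_i$;
- (iii) for each clause with $r$ literals, the point $\hat u$ where $u$ has the signs of the literals on their variables, $+1$ on $e_1,\dots,e_{r-1}$, and zero elsewhere.

Let $Q=\{x^+,x^-\}$, where $x^\pm$ is $\pm\hat0$ with the pair of $e_1$ replaced by $(-1,-1)$. Each side of a ball split has the form $\{x:\langle p,x\rangle\ge\theta\}$, where $p$ is the center or its negation.

**Lemma C.1.** *If $\{x:\langle p,x\rangle\ge\theta\}$ contains $P$ and avoids $Q$, then $p=\hat w$ for a good $w$, and the set contains $\hat u$ exactly when $\langle w,u\rangle\ge0$. Conversely, for every good $w$, the ball of radius $D$ around $\hat w$ contains $P$ and avoids $Q$.*

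*Proof.* We have $\langle p,x^+\rangle+\langle p,x^-\rangle\ge-4$, and both terms are below $\theta$. So $\theta>-2$.

Let $v_i\in\{0,\pm2\}$ be the first entry minus the second entry of the $i$-th pair of $p$, and let $V=\sum_iv_i$. The points (i) give $\theta\le-|V|$ and $\theta\le-|V-2v_i|$. These right-hand sides are even and exceed $-2$, so they vanish. Hence all $v_i$ are zero and $-2<\theta\le0$.

Thus $p=\hat w$ for some $w\in\{\pm1\}^D$, and $\hat u$ lies in the set exactly when $\langle w,u\rangle\ge0$. The points (ii) force all $e_i$ to be true. For a clause with $s$ true literals, the vector in (iii) then has $\langle w,u\rangle=2s-1$, so $s\ge1$.

For the converse, the ball is $\{x:\langle\hat w,x\rangle\ge0\}$. The inner product with $\hat w$ is $0$ on the points (i), positive on (ii) and (iii), and $-2$ on $Q$. $\square$

**The updates.** Let $M=|P|$, so $2\le M=O(L)$. Set $W=200\nu$ and $\beta=1/(16M)$. The dataset $S^\circ$ has $W$ copies of $(x,0)$ and $W$ copies of $(x,1)$ for each $x\in P$. It also has $MW$ copies of $(x,0)$ for each $x\in Q$. Thus $|S^\circ|=4MW$.

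For $a\in A$, let $u_a$ have $-1$ on $b_j$ and on $e_j$ whenever $a_j=1$, and zero elsewhere. For every good $w$,
$$\langle w,u_a\rangle=-2\langle a,b(w)\rangle. \tag{3}$$
The sequence $U$ inserts $S^\circ$, one more copy of $(\hat0,0)$, and three copies of $(\hat u_a,1)$ for each $a\in A$. Given a satisfying assignment, extend it to a good $w$. The sequence $U_w$ inserts $(\hat w,0)$.

Let $S$ be the final dataset and $n=|S|$. It has at most $5\nu$ examples beyond $S^\circ$. By Lemma 2.1, every split satisfies
$$|G(S,\sigma)-G(S^\circ,\sigma)|\le\frac{1}{40M}. \tag{4}$$

**Gains on $S^\circ$.** By Lemma C.1, $P$ and $Q$ are disjoint. For a uniform example of $S^\circ$, let $\bar y=\mathbb E[y\mid x]$. It equals $\frac12$ on $P$ and $0$ on $Q$, and each of these sets has mass $\frac12$. The Gini impurity is twice the variance of the label, so
$$G(S^\circ,\sigma)=2\operatorname{Var}(\bar y)-2\,\mathbb E\operatorname{Var}(\bar y\mid\sigma)=\tfrac18-2\,\mathbb E\operatorname{Var}(\bar y\mid\sigma).$$
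A split that separates $P$ from $Q$ has gain $\frac18$. Any other split has a side with mass $\rho\ge1/(2M)$ from $P$ and mass $\rho'\ge1/4$ from $Q$. Its gain is below $\frac18$ by at least
$$\frac{\rho\rho'}{2(\rho+\rho')}\ge\frac1{4M+8}\ge\frac1{8M}.$$

**Reading the answer.** The point $\hat w$ occurs in $S$. By Lemma C.1 and (4), $G^*(S)\ge\frac18-\frac1{40M}\ge\frac1{10}$. So the root of a feasible stump is internal, and its split satisfies
$$G(S^\circ,\sigma)\ge\frac18-\frac2{40M}-\frac1{16M}>\frac18-\frac1{8M}.$$
Hence $\sigma$ separates $P$ from $Q$. By Lemma C.1, the side containing $P$ is given by a good $w'$, which we read from the center of the ball.

Let $z$ be the label of that side, and let $r$ be the number of vectors of $A$ orthogonal to $b(w')$. The examples of $S^\circ$ on that side are evenly split between the labels. By (3), the number of ones minus the number of zeros there is $3r-1$ or $3r-2$, depending on the side of $\hat w$. So $z=\mathrm{OV}(A,b(w'))$. If this differs from $\mathrm{OV}(A,b(w))$, then $b(w')\ne b(w)$.

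Finally, $d/\beta=O(L^2)$ and $n=O(\nu L)$, and all procedures meet the time bounds of Definition 4.1. $\square$

### C.2. Proof of Theorem 5.2

We first build a threshold network and then turn it into a graph. The link between such networks and locally optimal cuts is classical (Schäffer & Yannakakis, 1991).

A *network* has units $u$ with values $x_u\in\{0,1\}$, integer biases $\theta_u$, and symmetric integer weights $\omega_{uv}$ between distinct units. The *field* of $u$ is $f(u)=\theta_u+\sum_v\omega_{uv}x_v$. A state is *stable* if $x_u=1$ whenever $f(u)>0$ and $x_u=0$ whenever $f(u)<0$.

**Selections.** Add the clauses $b_j\vee\neg b_j$ to $\Lambda$, and let $c_j$ be the positive literal of the $j$-th new clause. Let $M$ be the number of clauses and $V$ the set of literal occurrences. As in Karp (1972), two occurrences *conflict* if they lie in the same clause or are complementary. A *selection* is a conflict-free set of $M$ occurrences.

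A selection yields a satisfying assignment in which $b_j=1$ exactly when $c_j$ is selected. Conversely, a satisfying assignment $w$ yields a selection $I_w$ with message $b(w)$, by picking one true literal in each clause.

Let $\Gamma(c)$ consist of $c$ and all occurrences outside its clause. Note that $c'\in\Gamma(c)$ if and only if $c\in\Gamma(c')$. For the $i$-th vector $a$ of $A$, let $C_i=\{c_j:a_j=1\}$.

**The network.** There are units $y^i_c$ and $o^i_c$ for $i\in[\nu]$ and $c\in V$. There is also a complete binary tree of units, of depth $\ell=\log\nu$, with leaves $z_1,\dots,z_\nu$. We use the name of a unit for its value. Put
$$J=2\ell+2,\qquad H=J+4,\qquad H'=H|V|+2.$$
The weights and biases are those given by the fields
$$\begin{aligned}
f(y^i_c)&=H\sum_{c'\in\Gamma(c)}o^i_{c'}-H'\sum_{c'\text{ conflicts with }c}y^i_{c'}+2o^{i-1}_c-1,\\
f(o^i_c)&=H\Big(\sum_{c'\in\Gamma(c)}y^i_{c'}-M\Big)+J+1+2y^{i+1}_c-Jz_i\,\mathbb 1_{c\in C_i},\\
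f(z_i)&=1+2\ell\,z_{\rm parent}-J\sum_{c\in C_i}o^i_c,\\
f(z)&=(2j+2)(z'+z'')+2j\,z_{\rm parent}-(2j+1).
\end{aligned}$$
The last line is for a tree unit at depth $j<\ell$ with children $z',z''$. We set $y^{\nu+1}=0$. The vector $o^0$ is a constant that forms part of the biases. It is zero at first, and it becomes the indicator of $I_w$ after $U_w$. The weights are symmetric.

**Lemma C.2.** *Suppose $o^0$ indicates a selection. In every stable state, each $o^i$ indicates a selection, say with message $b^i$. The root of the tree is 1 exactly when, for some $i$, the $i$-th vector of $A$ is orthogonal to $b^i$.*

*Proof.* Let $Y_i=\{c:y^i_c=1\}$. If $c$ conflicts with an element of $Y_i$, then $f(y^i_c)\le H|V|-H'+1<0$. So $Y_i$ is conflict-free.

It follows that $\sum_{c'\in\Gamma(c)}y^i_{c'}\le M$, with equality exactly when $Y_i$ is a selection containing $c$. In case of equality, $f(o^i_c)\ge1$. Otherwise $f(o^i_c)\le-H+J+3<0$. So $o^i$ indicates $Y_i$ if $Y_i$ is a selection, and $o^i=0$ if it is not.

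Assume inductively that $o^{i-1}$ indicates a selection $I$, and suppose $Y_i$ is not a selection. Then $o^i=0$. Every $c\notin I$ has $f(y^i_c)<0$, so $Y_i\subseteq I$. Every $c\in I$ therefore conflicts with nothing in $Y_i$, and has $f(y^i_c)=1$. Thus $Y_i=I$, a contradiction. This proves the first claim.

Since $J>1+2\ell$, we have $z_i=1$ exactly when $o^i$ selects nothing from $C_i$. This means that $b^i$ is orthogonal to the $i$-th vector. An inner tree unit has field at least $1$ if one of its children is 1, and at most $-1$ otherwise. So the root is the OR of the leaves. $\square$

**The graph.** Assign signs $\chi_u$ to the units. The $y$ units get $+1$, the $o$ units and the leaves get $-1$, and the signs alternate up the tree. Positive weights then join opposite signs and negative weights join equal signs. That is, $|\omega_{uv}|=-\omega_{uv}\chi_u\chi_v$.

The vertices are the units and two more vertices $r^+,r^-$. Join units $u$ and $v$ by $|\omega_{uv}|$ parallel edges. Let $B_u=2\theta_u+\sum_v\omega_{uv}$. Join $u$ by $|B_u|$ edges to $r^+$ if $\chi_uB_u<0$, and to $r^-$ otherwise.

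Let $Z=O(\nu L)$ be the number of units. Let $\Delta=\operatorname{poly}(L,\ell)$ bound their degrees for every choice of $o^0$. Join $r^+$ and $r^-$ by $3Z\Delta$ edges, and set $\epsilon=1/(5\Delta)$ and $n=5Z\Delta$.

The sequence $U$ builds this graph for $o^0=0$. The sequence $U_w$ raises $B_u$ by 4 for the $M$ units $u=y^1_c$ with $c\in I_w$. This takes at most $4M$ edge updates.

**Reading the answer.** Take an $\epsilon$-locally optimal cut, with sides $s_v\in\{\pm1\}$. If $r^+$ and $r^-$ were on the same side, at most a quarter of the edges at $r^+$ would be cut. This is impossible because $\epsilon<1/4$. So we may name the sides so that $s_{r^\pm}=\pm1$.

Define $x_u$ by $2x_u-1=\chi_us_u$. The number of uncut edges at a unit $u$ minus the number of cut edges equals
$$s_u\Big(\sum_v|\omega_{uv}|s_v-\chi_uB_u\Big)=-2(2x_u-1)f(u).$$
By Definition 1.2 this integer is at most $2\epsilon\Delta<1$. Hence $(2x_u-1)f(u)\ge0$ for every unit, and $x$ is stable.

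Two queries, at $r^+$ and at the root of the tree, give the value $z$ of the root. By Lemma C.2, $z=\mathrm{OV}(A,b(w))$ unless some $b^i$ differs from $b(w)$. In that case, querying all units reveals a selection with a different message, and so the required $w'$. All bounds of Definition 4.1 hold. $\square$

## D. Proof of Theorem 6.1

Assume $n\ge2$ and $t\ge1$. Let $K=4\cdot2^{\lceil\sqrt{\log n}\rceil}$. Let $\ell=O(\sqrt{\log n})$ be the least integer with $K^\ell\ge n$. For $0\le i\le\ell$ put
$$R_i=4K^i,\qquad B_i=4^{\ell-i}\,t\,R_i.$$
A snapshot is *$i$-safe* if every legal continuation of at most $R_i$ updates costs at most $B_i$ steps. The initial state is $i$-safe for every $i$, by the amortized bound.

**Lemma D.1.** *Let $M$ be $(i+1)$-safe, and let $U$ be a legal continuation with $|U|\le2K^{i+1}$. Then $\mathrm{SETTLE}(M,U,R_i,B_i)$ returns an $i$-safe snapshot for the instance reached by $U$. It makes at most $K/4$ oracle calls and simulates at most $B_{i+1}$ steps of $\mathcal A$.*

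*Proof.* Suppose the loop completes $K/4$ iterations. The updates applied so far form a legal continuation of $M$ of length at most
$$2K^{i+1}+\tfrac K4\cdot2R_i=R_{i+1}.$$
Their cost exceeds $\frac K4B_i=B_{i+1}$, which contradicts the safety of $M$. So the loop ends earlier. The whole continuation then has length at most $R_{i+1}$, and hence cost at most $B_{i+1}$. Each iteration restores the instance, and the loop ends only at an $i$-safe state. $\square$

Store each snapshot as a binary trie over memory addresses, updated by path copying. Copying a snapshot takes constant time, and each simulated step takes time $O(\log n)$. We also keep a log of the updates, and we keep the current instance in a balanced search tree with path copying.

For every $i<\ell$ and every multiple $\tau$ of $K^i$, we compute an $i$-safe snapshot $M_i(\tau)$ for the instance after update $\tau$. We let $M_i(0)$ be the initial state. For $\tau>0$ we spread one call of SETTLE evenly over the updates $\tau,\dots,\tau+K^i-1$. Its inputs are as follows.

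- For $i=\ell-1$, start from the initial state. Let $U$ insert the at most $n\le K^\ell$ items present at time $\tau$.
- For $i<\ell-1$, let $\tau'$ be the largest multiple of $K^{i+1}$ with $\tau'\le\tau-K^{i+1}$, or $\tau'=0$ if $\tau<K^{i+1}$. Start from $M_{i+1}(\tau')$, which is complete before update $\tau$. Let $U$ consist of the updates $\tau'+1,\dots,\tau$, of which there are fewer than $2K^{i+1}$.

By Lemma D.1, such a call takes time $O(B_{i+1}\log n)$. So level $i$ costs
$$O(B_{i+1}K^{-i}\log n)=O(4^\ell Kt\log n)$$
per update. Summing over the $\ell$ levels gives $t\cdot2^{O(\sqrt{\log n})}$.

The snapshot $M_0(\tau)$ is completed during update $\tau$. It is a state of $\mathcal A$ after a legal sequence that ends in the current instance. Queries run on it are therefore valid, and they take time $O(q\log n)$. $\square$
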